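# When Random Feedback Breaks: Low-Rank Matrix Factorization with Missing Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback alignment (FA) trains a layered model by sending errors backward through a fixed random matrix. Garg and Vempala showed that when FA factorizes a fully observed matrix $Y_{n\times m}$ as $Z_{n\times r}W_{r\times m}$, its stationary points are exact as soon as $r\ge\mathrm{rank}(Y)$. We study how far this guarantee extends when entries are missing.

One missing entry can be too many. Suppose that $r=\mathrm{rank}(Y)\le n-2$ and that deleting the entry's row and column preserves the rank. Then, with probability exactly $\frac1\pi\arcsin\sqrt h$ over Gaussian feedback, the FA weights fail to converge from almost every initialization. Here $h$ is the leverage of the entry's column. In arbitrarily large examples this probability is $1/4$, while gradient flow from spectral initialization recovers $Y$.

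We then consider incoherent matrices of small rank whose rows form $N=\mathrm{poly}(m)$ groups of size at least $r+\mathrm{rank}(Y)$. Each group misses a random fraction $q\le1/2$ of the columns. Gradient flow has an open set of successful initializations for every such $q$. For FA with $r=\mathrm{rank}(Y)$, the threshold for this property is $q\asymp1/(r\log N)$. For $N\ge m^2$ and $2\,\mathrm{rank}(Y)\le r\lesssim\log N/\log\log N$, it is $q\asymp r/\log N$. Above the latter threshold, from almost every initialization, any limit of FA has nearly the error of the zero matrix or worse, whatever rule trains $W$.

## 1 Introduction

Backpropagation sends errors to earlier layers through the transposes of the forward weights. No known mechanism lets the brain maintain such copies (Grossberg, 1987). Lillicrap et al. (2016) found that fixed random backward weights often suffice, and called the resulting algorithm *feedback alignment*.

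Garg and Vempala (2021) analyzed this algorithm for low-rank matrix factorization. They proved that its stationary points are optimal when the factorization has enough rank to represent the target, and that they can be far from optimal otherwise. In their setting, random feedback is costly only when the model is too small.

That setting supplies the correct value of every output for every input. A learner, biological or artificial, usually receives only some of these values. Does the guarantee survive a few omissions? How many can be tolerated, and does a wider model help?

**Problem formulation and contributions.** Let $Y_{n\times m}$ have rank $k\ge1$, let $r\ge k$, and let $\Omega\in\{0,1\}^{n\times m}$ mark the observed entries. The observed residual is the entrywise product
$$E=\Omega\circ(Y-ZW).$$
Throughout, the feedback matrix $C_{r\times m}$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $Y$ and $\Omega$. Gradient flow (GD) and feedback alignment are
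$$\text{GD:}\quad \dot Z=EW^T,\ \ \dot W=Z^TE,\qquad\qquad \text{FA:}\quad \dot Z=EC^T,\ \ \dot W=Z^TE.$$
We also consider Garg and Vempala's variant FA\*, which keeps $W$ optimal for the current $Z$. Let $D_l$ be the diagonal matrix formed from column $l$ of $\Omega$. Then
$$\text{FA*:}\quad \dot Z=EC^T,\qquad We_l=(Z^TD_lZ)^{-1}Z^TD_lYe_l\quad(1\le l\le m).$$
FA\* is defined on the open set of $Z$ for which these inverses exist.

A trajectory *converges* if it exists for all $t\ge0$ and $(Z,W)$ has a finite limit. It *recovers* $Y$ if the limit also satisfies $ZW=Y$. An algorithm *can recover* $Y$ if it does so from a nonempty open set of initializations. This is a weak requirement, since the set may depend on $Y$, $\Omega$ and $C$. Our lower bounds show that FA fails even this requirement.

1. For $r=k$ and one missing entry, we determine exactly when FA and FA\* can recover $Y$, under a mild nondegeneracy condition. In the failing case, almost every trajectory has no limit (Section 3).
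2. For tall matrices with $N$ random patterns of missing entries, each shared by a group of rows, we show that limits of FA are uninformative unless $r(1/q+\log r)\gtrsim\log N$. This holds for every rule for training $W$ (Section 4).
3. In the same model, we find the tolerable fraction of missing entries up to constant factors, for $r=k$ and for a range of larger widths (Section 4).

These results separate FA from GD on noiseless, realizable problems. Section 5 restates them for networks trained with missing labels. The proofs are in the appendices.

**Notation.** $U_{n\times k}$ and $V_{m\times k}$ are orthonormal bases of the column and row spaces of $Y$. Their rows, written as column vectors, are $u_j$ and $v_l$. The columns of $C$ are $c_l$. We write $P_X$ for the orthogonal projection onto the column space of $X$, $\sigma_i$ for the $i$th largest singular value, and $\|\cdot\|$ for the Euclidean or operator norm. A linear map is *positive stable* if all its eigenvalues have positive real part.

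## 2 Related Work

**Feedback alignment.** The closest work is Garg and Vempala (2021). With full observations, they prove that $(Y-ZW)C^T\to0$ under FA\*, and that almost surely every stationary point has $ZW=Y$ when $r\ge k$. Their separation from GD needs $r<k$. Lillicrap et al. (2016), Baldi et al. (2018) and Girotti et al. (2021) prove convergence results for linear networks, and Song et al. (2021) for very wide nonlinear ones. All of these assume complete labels.

Several works describe ways in which FA fails. Launay et al. (2019) observe that narrow layers impede alignment. Refinetti et al. (2021) discuss obstacles in convolutional layers, and Boeshertz et al. (2026) study a collapse in the rank of the updates. Hanut and Kadmon (2025) show that feedback of low rank creates spurious stationary points. In our first theorem there are no spurious stationary points: all stationary points are exact, and all are unstable. Chu and Bacho (2023) interpret alignment as a stability condition and raise the possibility that no optimum satisfies it. We prove that this happens and quantify when. We know of no earlier analysis of FA with missing entries.

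**Matrix completion.** Gradient methods tolerate very sparse observations. For square matrices of bounded rank, incoherence and condition number, Chen et al. (2020) show that gradient descent with spectral initialization and a balancing term succeeds when a fraction $O(\log n/n)$ of the entries is sampled independently. Our masks are different, so we prove the statements about GD that we need.

**Techniques.** Determinant sign tests are a classical way to study integral controllers under sensor failure (Grosdidier et al., 1985). Our use of center-stable manifolds follows Lee et al. (2019). We also use the fact that expectation commutes with the determinant of a sum of independent rank-one matrices, which is central in Marcus et al. (2015). We combine it with the standard hypercontractive anti-concentration argument (O'Donnell, 2014).

## 3 One missing entry

We begin with the smallest possible departure from full observation.

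**Theorem 1.** *Suppose*

*(i) $r=k$ and $n\ge k+2$,*

*(ii) only the entry $(i,l)$ is missing,*

*(iii) the matrix $Y'$ obtained by deleting row $i$ and column $l$ has rank $k$.*

*Let $h=\|v_l\|^2$ and $\rho=c_l^T(V^TC^T)^{-1}v_l$. Then:*

*(a) $\Pr[\rho>1]=\frac1\pi\arcsin\sqrt h$ and $\Pr[\rho=1]=0$.*

*(b) If $\rho>1$, then FA and FA\* fail to converge from almost every initialization.*

*(c) If $\rho<1$, then FA and FA\* can recover $Y$.*

*(d) GD recovers $Y$ from every initialization with $\|E\|_F<\sigma_k(Y')$.*

The proof is in Appendix A. Condition (iii) ensures that the observed entries determine the missing one. The mechanism is already visible in a $3\times2$ matrix.

**Example 1.** Let $Y$ be the $3\times2$ all-ones matrix, let $r=1$, and hide entry $(1,1)$. An exact solution has $W=(w,w)$ with $w\ne0$. With $W$ held fixed, errors in rows 2 and 3 decay at rate $w(c_1+c_2)$, while an error in row 1 decays at rate $wc_2$. Alignment can choose the sign of $w$. But $c_2$ and $c_1+c_2$ have opposite signs with probability $1/4$, and then one of the two rates is negative.

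The failure probability need not vanish in large matrices. Let $O$ be a $k\times k$ orthogonal matrix with no entry equal to $\pm1$, and take
$$Y=\begin{pmatrix}O&O\\O&O\end{pmatrix}.$$
Hide any one entry, so that three copies of it remain visible. Here $h=1/2$, and FA fails with probability $1/4$.

On the other hand, every row and column has leverage $1/2$ and the nonzero singular values equal $2$, so $\sigma_k(Y')\ge1$. Spectral initialization takes $ZW$ to be a best rank-$k$ approximation of $\Omega\circ Y$. It has $\|E\|_F\le|Y_{il}|<1$, so GD recovers $Y$.

## 4 Understanding random patterns

The leverages of the columns average to $k/m$. For small rank, a typical missing entry is therefore unlikely to cause failure, and we ask how many are needed.

**Example 2.** Let $r=1$ and $Y=xy^T$ for unit vectors $x,y$, with an arbitrary mask. Then
$$\dot z_j=x_js_j-z_j\sum_l\Omega_{jl}w_lc_l,\qquad s_j=\sum_l\Omega_{jl}y_lc_l.$$
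At $z_j=0$ the derivative is $x_js_j$, whatever $W$ is. Thus, once $x_jz_j$ has the sign of $s_j$, it keeps that sign.

Let $S_+$ and $S_-$ be the rows in which these two signs are initially both positive and both negative, respectively. At any later time, each multiple of $z$ fails to match the sign of $x$ on all of $S_+$ or on all of $S_-$. Hence, at all times,
$$\|ZW-Y\|_F^2\ge\|ZWy-x\|^2\ge\min\big(\|x_{S_+}\|^2,\|x_{S_-}\|^2\big).$$

This example suggests the scale of the answer. Hiding a fraction $q$ of a row perturbs $s_j$ by about $\sqrt q$, and the largest of $N$ such perturbations is about $\sqrt{q\log N}$. The unperturbed value $\sum_ly_lc_l$ has constant size, however long the rows are.

**The pattern model.** The $n=Nb$ rows form $N$ groups of size $b\ge r+k$. The rows of group $a$ share a pattern $\omega_a\in\{0,1\}^m$ of observed columns. All bits $\omega_{al}$ are independent, and each is zero with probability $q\in(0,1/2]$. We write $p=1-q$ and $\Gamma_a=\mathrm{diag}(\omega_a)$. The target $Y$ is fixed in advance, and probabilities are over $C$ and the patterns.

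**Limits are uninformative.** The next theorem restricts only the update of $Z$. It covers FA, FA\*, and even rules for $W$ that know all of $Y$.

**Theorem 2.** *For all $\delta\in(0,1)$ and $\mu\ge1$ there are $c_0>0$ and $m_0$ with the following property. In the pattern model, suppose*

*(i) $Y_{jl}^2\le\mu\|Y\|_F^2/(nm)$ for all $j,l$,*

*(ii) $m\ge m_0$ and $m^2\le N\le\exp(m^{1/5})$,*

*(iii) $r(1/q+\log r)\le c_0\log N$.*

*Then with probability at least $1-\delta$, the following holds for almost every $Z(0)$ and every continuous path $W(t)$. If $\dot Z=EC^T$ and $(Z,W)$ converges, then its limit satisfies*
$$\|ZW-Y\|_F^2\ge(1-\delta)\|Y\|_F^2.$$

The proof is in Appendix B. At constant width, hiding a fraction $O(1/\log N)$ of the entries leaves FA with no limit appreciably better than the zero matrix.

For $r>1$, the scalar rate of Example 1 becomes the matrix $W\Gamma_aC^T$. The difficulty is that $W$ has $rm$ parameters with which to stabilize these matrices. We show that this freedom does not help. If $W$ gives informative predictions on a constant fraction of the patterns, then some pattern is unstable.

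**Tightness.** We next give matching positive results, together with a stronger restriction on $q$ when $r=k$.

**Theorem 3.** *For all $\delta\in(0,1)$ and $\mu\ge1$ there are $\kappa_1,\kappa_2>0$ and $m_0$ with the following property. In the pattern model, suppose*

*(i) $\|u_j\|^2\le\mu k/n$ and $\|v_l\|^2\le\mu k/m$ for all $j,l$,*

*(ii) $m\ge m_0$, $r\le m^{0.01}$ and $m^{0.9}\le N\le m^{10}$.*

*Then each of the following holds with probability at least $1-\delta$.*

*(a) GD can recover $Y$.*

*(b) If $r\ge2k$ and $q\le\kappa_1\min(1,r/\log N)$, then FA and FA\* can recover $Y$.*

*(c) If $r=k$ and $q\le\kappa_1/(r\log N)$, then FA and FA\* can recover $Y$.*

*(d) If $r=k$ and $q\ge\kappa_2/(r\log N)$, then FA and FA\* fail to recover $Y$ from almost every initialization.*

The proof is in Appendix C. Parts (c) and (d) place the threshold for $r=k$ at $q\asymp1/(r\log N)$, and they allow square matrices. Now suppose that assumptions (i) and (ii) of both theorems hold, that $r\ge2k$, and that $r\log r\le\frac12c_0\log N$. Then part (b) and Theorem 2 place the threshold at $q\asymp r/\log N$.

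Both thresholds have the order of $\sigma_k(CV)^2/\log N$. The perturbation $\sqrt{q\log N}$ competes with the weakest direction in which the feedback sees the target. That direction has strength about $1/\sqrt r$ when $r=k$, and about $\sqrt r$ when $r\ge2k$.

## 5 Linear neural networks

Consider the network $x^T\mapsto x^TZW$, trained on data from $N$ sources. Source $a$ has input matrix $X_a$ and reveals only the columns of $X_aY$ selected by $\Gamma_a$. The training loss is
$$\sum_a\|X_a(ZW-Y)\Gamma_a\|_F^2.$$
Suppose that each source is isotropic on its own block of input coordinates, so that $X_a^TX_a$ is the projection onto block $a$. One-hot inputs are an example. The loss is then $\|E\|_F^2$, and $\sum_aX_a^TX_a(Y-ZW)\Gamma_a=E$. The three training rules become those of Section 1, so our theorems apply to this network.

## 6 Conclusion

With complete observations, enough rank makes every stationary point of FA exact. With one entry missing, all stationary points can remain exact and yet all be unstable. With random patterns, the tolerable fraction of missing entries is of order $\sigma_k(CV)^2/\log N$ in the two regimes we studied.

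Our results have three main limitations. First, the positive results for FA, and for GD in the pattern model, are local. Second, the theorems concern limits of the weights and do not describe trajectories that have no limit; Example 2 gives a bound at all times only for $r=1$. Third, Theorems 2 and 3 use groups of rows that share a pattern. It would be interesting to treat independently missing entries at every width, and to decide whether the term $\log r$ in Theorem 2 is needed.

## Appendix A: Proof of Theorem 1

### A.1 Proof overview

We first show that every stationary point is an exact factorization. When $\rho>1$, a determinant computation shows that each of them is unstable. When $\rho<1$, we apply a criterion for local convergence, which we state for arbitrary masks so that it also serves for Theorem 3.

### A.2 Proof

**Lemma 1.** *Consider a smooth vector field on an open subset of $\mathbb R^d$. The initial points whose trajectories converge to a zero at which the Jacobian has an eigenvalue of positive real part form a null set.*

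*Proof.* Apply the center-stable manifold theorem (Shub, 1987, Theorem III.7) to the time-one map. Each such zero has a neighborhood in which the points whose forward orbits never leave form a null set. Countably many of these neighborhoods cover all such zeros. A trajectory converging to one of the zeros lies in one of these null sets at some integer time. Flow maps are diffeomorphisms onto their images, so preimages of null sets are null. ∎

Let $\mathcal Z$ be an $r$-dimensional subspace that contains the column space of $Y$ and on which every $D_l$ is injective. Let $P$ and $P_l$ be the orthogonal projections onto $\mathcal Z$ and $D_l\mathcal Z$. Put $\mathcal X=\{\xi\in\mathbb R^{n\times k}:P\xi=0\}$. For $G_{m\times k}$ with rows $g_l^T$, define
$$J_G(\xi)=\sum_l(D_l-P_l)\,\xi v_lg_l^T.\tag{1}$$
The symmetric matrix $D_l-P_l$ vanishes on $\mathcal Z$, so $J_G$ maps $\mathcal X$ to itself.

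**Lemma 2.** *If $J_{C^TA}$ is positive stable for some $A_{r\times k}$ of rank $k$, then FA and FA\* can recover $Y$. If $J_V$ is positive stable, then GD can recover $Y$.*

*Proof.* Put $G=C^TA$ and $W_*=AV^T$. Choose a basis $Z_*$ of $\mathcal Z$ with $Z_*A=YV$, so that $Z_*W_*=Y$. We work near $(\alpha Z_*,W_*/\alpha)$ for a fixed $\alpha>0$, and $o(\cdot)$ refers to approaching this point. Define
$$\Delta=Y-ZW,\qquad \xi=(I-P)\Delta V,\qquad \chi=Z_*^T(\Omega\circ\Delta).$$

Each $Z_*^TD_lZ_*$ is invertible. Hence the linear map $\Delta\mapsto(\xi,\chi)$ is injective on
$$\mathcal T=\{\xi V^T+Z_*X:\ \xi\in\mathcal X,\ X\in\mathbb R^{r\times m}\}.$$
The columns of $\Delta(I-VV^T)$ lie in the column space of $Z$. So the component of $\Delta$ orthogonal to $\mathcal T$ is
$$(I-P)P_Z\Delta(I-VV^T)=o(\|\Delta\|_F).$$
It follows that $\|\Delta\|_F\asymp\|\xi\|_F+\|\chi\|_F$ near the base point.

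Under FA, $\dot\Delta=-EC^TW-ZZ^TE$. For $\Delta\in\mathcal T$, column $l$ of $\Omega\circ\Delta$ equals
$$(D_l-P_l)\xi v_l+D_lZ_*(Z_*^TD_lZ_*)^{-1}\chi e_l.$$
Therefore, up to terms that are $o(\|\Delta\|_F)$,
$$\dot\xi=-\alpha^{-1}\big(J_G\xi+O(\|\chi\|_F)\big),\qquad
\dot\chi e_l=-\alpha^2Z_*^TD_lZ_*\chi e_l+\alpha^{-1}O(\|\xi\|_F+\|\chi\|_F).$$
The constants in $O(\cdot)$ do not depend on $\alpha$.

By Lyapunov's theorem, some positive definite quadratic form $\Phi$ has derivative $-\|\xi\|_F^2$ along $\dot\xi=-J_G\xi$. For large fixed $\alpha$, the function $\Phi(\xi)+\|\chi\|_F^2$ therefore decays exponentially while the trajectory is in a small neighborhood of the base point. The speed of the trajectory is $O(\|\Delta\|_F)$. So trajectories that start close enough stay in this neighborhood and converge, with $\Delta\to0$.

For GD, take $A$ with orthonormal columns. The same computation applies with $G=V$ and with $\alpha^{-2}$ in place of $\alpha^{-1}$.

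For FA\*, take $\alpha=1$. Now $W$ is a smooth function of $Z$ with value $W_*$ at $Z_*$, so $\dot W=O(\|\Delta\|_F)$. Since $Z^TE=0$, we have $\chi=(Z_*-Z)^TE=o(\|\Delta\|_F)$. Since $(I-P)Z=o(1)$,
$$\dot\xi=-(I-P)(EC^TW+Z\dot W)V=-J_G\xi+o(\|\xi\|_F).$$
We conclude as before, using $\Phi$ alone. ∎

We now prove the theorem. By (iii), $h<1$ and $\|u_i\|<1$. The matrix $M=CV$ is invertible almost surely.

**Part (a).** If $h=0$, then $\rho=0$. Otherwise write $e_l=Vv_l+f$, where $V^Tf=0$ and $\|f\|^2=1-h$. The vector $Cf$ is independent of $M$, and
$$\rho=h+v_l^TM^{-1}Cf.$$
By rotational invariance, the last term has the law of $\sqrt{h(1-h)}\,e_1^TM^{-1}g$ for an independent standard Gaussian vector $g$. Let $\nu$ be a unit normal to the last $k-1$ columns of $M$. Then $e_1^TM^{-1}g=\nu^Tg/\nu^TMe_1$ is a standard Cauchy variable. Thus $\rho$ has a density, and
$$\Pr[\rho>1]=\frac1\pi\arctan\sqrt{\frac h{1-h}}=\frac1\pi\arcsin\sqrt h.$$

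**Part (b).** Let $\Pi=C^T(V^TC^T)^{-1}V^T$. Then $Y\Pi=Y$ and $\Pi_{ll}=\rho$.

*All limits are exact.* A limit of either algorithm satisfies $EC^T=0$ and $Z^TE=0$. Write $E=\tilde Y-ZW$, where $\tilde Y=Y+xe_ie_l^T$ agrees with $ZW$ at $(i,l)$.

Deleting row $i$ from $EC^T=0$ gives $Y_{-i}C^T=Z_{-i}WC^T$. The left side has rank $k$. Hence $Z_{-i}$ has full column rank, and so $e_i$ is not in the column space of $Z$.

The two stationarity equations give $E\Pi=0$ and $E=(I-P_Z)\tilde Y$. Therefore
$$E=(I-P_Z)\tilde Y(I-\Pi)=x(I-P_Z)e_ie_l^T(I-\Pi).$$
Entry $(i,l)$ reads $0=x(1-(P_Z)_{ii})(1-\rho)$. Thus $x=0$, $E=0$ and $ZW=Y$.

At such a point, $Z$ has the column space of $Y$, so FA\* is defined there. Also $W=AV^T$ with $A$ invertible. Hence $X=WC^T$ is invertible and $C^TX^{-1}W=\Pi$. By Lemma 1, it remains to find an eigenvalue of the Jacobian with positive real part. Since $n\ge k+2$, there is a vector $\psi\ne0$ with $\psi^TZ=0$ and $\psi_i=0$.

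*Instability for FA.* The Jacobian is
$$(\delta Z,\delta W)\mapsto-\big((\Omega\circ H)C^T,\ Z^T(\Omega\circ H)\big),\qquad H=\delta Z\,W+Z\,\delta W.$$
It sends $\psi^T\delta Z$ to $-\psi^T\delta Z\,X$. So its spectrum contains that of $-X$, and we may assume that all eigenvalues of $X$ have nonnegative real part.

Define operators on $n\times m$ matrices by
$$\mathcal L_0(H)=HC^TW+ZZ^TH,\qquad \mathcal L(H)=\mathcal L_0(\Omega\circ H).$$
The Jacobian and $-\mathcal L$ are compositions of the same two maps in opposite orders, so they have the same nonzero eigenvalues.

The eigenvalues of $\mathcal L_0$ are sums of eigenvalues of $C^TW$ and $ZZ^T$. Hence $s+\mathcal L_0$ is invertible for $s>0$. The operator $\mathcal L$ is a rank-one perturbation of $\mathcal L_0$. With $e=e_ie_l^T$, the matrix determinant lemma gives
$$\frac{\det(s+\mathcal L)}{\det(s+\mathcal L_0)}=\big\langle e,\ s(s+\mathcal L_0)^{-1}e\big\rangle.\tag{2}$$
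This tends to $1$ as $s\to\infty$.

To find the limit as $s\downarrow0$, diagonalize $ZZ^T$. For an eigenvalue $\tau$, the operator in (2) acts as right multiplication by $s(s+\tau+C^TW)^{-1}$. This tends to zero if $\tau>0$. If $\tau=0$, it equals $I-C^T(s+X)^{-1}W$ and tends to $I-\Pi$. So (2) tends to
$$(1-\|u_i\|^2)(1-\rho)<0.$$
It therefore vanishes at some $s>0$, which is an eigenvalue of the Jacobian.

*Instability for FA\*.* At a nearby point $\tilde Z$, column $j$ of the residual is
$$(D_j-P_{D_j\tilde Z})Ye_j=(D_j-P_{D_j\tilde Z})(Z-\tilde Z)We_j.$$
Let $\eta$ be the unit vector along $(I-P_U)e_i$. At $\tilde Z=Z$, the first factor equals $I-P_U$ for $j\ne l$, and $I-P_U-\eta\eta^T$ for $j=l$. So the Jacobian is
$$\delta Z\mapsto-(I-P_U)\,\delta Z\,X+\eta\eta^T\delta Z\,We_lc_l^T.$$
Multiplying on the left by $\psi^T$ and by $\eta^T$ shows that its spectrum contains those of $-X$ and $-(X-We_lc_l^T)$. Now
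$$\det(X-We_lc_l^T)=(1-\rho)\det X.$$
So one of $X$ and $X-We_lc_l^T$ has negative determinant, and hence a negative real eigenvalue.

**Part (c).** Take $\mathcal Z$ to be the column space of $Y$, and let $A=(V^TC^T)^{-1}$ and $G=C^TA$. Then $V^TG=I$ and $g_l^Tv_l=\rho$. Equation (1) becomes $J_G(\xi)=\xi-\eta\eta^T\xi v_lg_l^T$. Its eigenvalues are $1$ and $1-\rho$, so Lemma 2 applies.

**Part (d).** Under GD, $\|E\|_F$ does not increase. Put $\hat Y=ZW$, and let $\hat Y'$ be its submatrix corresponding to $Y'$. Then
$$\sigma_k(\hat Y')\ge\sigma_k(Y')-\|E(0)\|_F>0.$$
Since $\hat Y$ and $\hat Y'$ both have rank $k$,
$$\hat Y_{il}=\hat Y_{i,-l}\,(\hat Y')^+\,\hat Y_{-i,l}.\tag{3}$$
Thus $\hat Y$ stays bounded. The matrix $Z^TZ-WW^T$ is conserved, and
$$\|Z^TZ\|_F^2+\|WW^T\|_F^2=\|Z^TZ-WW^T\|_F^2+2\|\hat Y\|_F^2.$$
So the weights stay bounded. By Łojasiewicz's theorem, a bounded gradient trajectory of an analytic function converges to a critical point.

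At that point, $Z^TE=0$ and $EW^T=0$. Hence $\tilde Y=ZW+E$ has rank $k+\mathrm{rank}(E)$. It differs from $Y$ in at most one entry, so $\mathrm{rank}(E)\le1$.

Suppose $E=\sigma xy^T$ with unit vectors $x,y$ and $\sigma>0$. Then $\tilde Yy=\sigma x$, $\tilde Y^Tx=\sigma y$ and $x_iy_l=0$. If $x_i=0$, then $\sigma$ is a nonzero singular value of $Y$ with row $i$ deleted. That matrix has rank $k$, so $\sigma\ge\sigma_k(Y')$. This contradicts $\sigma=\|E\|_F<\sigma_k(Y')$. The case $y_l=0$ is symmetric.

Hence $E=0$. Since (3) also holds for $Y$, we get $\hat Y=Y$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Proof overview

At a limit, no matrix $W\Gamma_aC^T$ has a negative eigenvalue (Lemma 3). An informative prediction gives a spread-out vector $y=W^Tz$ for which $C\Gamma_ay$ is small. Changing the observation probabilities slightly then makes the mean of $C\,\mathrm{diag}(\omega)y$ exactly $-\lambda z$ for some $\lambda>0$.

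Under the changed law, $\det(\lambda I+W\mathrm{diag}(\omega)C^T)$ has mean zero, whatever the rest of $W$ is. It is therefore nonpositive with appreciable probability (Lemma 4). A uniform sampling argument finds such a pattern among the $N$ that are present.

Constants in $O(\cdot)$ depend only on $\delta$ and $\mu$. We take $c_0\le1$, so that $r/q\le m^{1/5}$. We use the following standard facts.

**Fact 1** (Tropp, 2015, Theorem 6.1.1). Let $T$ be a sum of independent centered $d_1\times d_2$ matrices of norm at most $B$. Let $\upsilon=\max(\|\mathbb ETT^T\|,\|\mathbb ET^TT\|)$ and $d=d_1+d_2$. Then
$$\mathbb E\|T\|\le\sqrt{2\upsilon\log d}+\tfrac13B\log d,\qquad \Pr[\|T\|\ge t]\le d\exp\Big(\frac{-t^2/2}{\upsilon+Bt/3}\Big).$$

**Fact 2** (O'Donnell, 2014, Chapter 10). Let $f$ be a polynomial of degree at most $r$ in independent bits, each taking both values with probability at least $\nu$. Then $\mathbb Ef^4\le(9/\nu)^r(\mathbb Ef^2)^2$.

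If also $\mathbb Ef=0$, it follows that
$$\Pr[f\le0]\ge\tfrac14(\nu/9)^r.\tag{4}$$
Indeed, for $f\not\equiv0$, Cauchy–Schwarz gives $\frac14(\mathbb E|f|)^2\le\Pr[f\le0]\,\mathbb Ef^2$, and Hölder gives $(\mathbb E|f|)^2\ge(\mathbb Ef^2)^3/\mathbb Ef^4$.

**Fact 3** (Goldberg and Jerrum, 1995; Blumer et al., 1989). A class of sets defined by one polynomial inequality of degree at most $r$ in $s$ real parameters has VC dimension $d=O(s\log2r)$. With probability $1-\delta'$, an i.i.d. sample of size $O(\epsilon^{-1}(d\log(1/\epsilon)+\log(1/\delta')))$ meets every set in the class that has probability at least $\epsilon$.

### B.2 Proof

A subscript $a$ on a matrix with $n$ rows denotes its restriction to group $a$.

**Lemma 3.** *In the pattern model, the following holds for almost every $Z(0)$. Suppose that $W(t)$ is continuous, $\dot Z=EC^T$, and $(Z(t),W(t))\to(Z,W)$. Then for every $a$, we have $(Y_a-Z_aW)\Gamma_aC^T=0$, and $W\Gamma_aC^T$ has no eigenvalue with negative real part.*

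*Proof.* The derivative $\dot Z$ has a limit, which must be zero. This is the first claim.

Since $b\ge r+k$, there is an $r\times b$ matrix $\Xi_a$ of rank $r$ with $\Xi_aY_a=0$. The matrix $\zeta(t)=\Xi_aZ_a(t)$ satisfies
$$\dot\zeta=-\zeta B(t),\qquad B(t)=W(t)\Gamma_aC^T.$$
For almost every $Z(0)$, the matrix $\zeta(0)$ is invertible for every group. Since $\zeta$ is bounded, every row-vector solution of $\dot x=-xB(t)$ is then bounded.

Suppose that $B=\lim B(t)$ has an eigenvalue with negative real part. Choose $\alpha>0$ so that $-B-\alpha I$ has an eigenvalue with positive real part and none on the imaginary axis. Apply Lyapunov's theorem on its stable and unstable subspaces. This gives a quadratic form $\Phi$ that takes a positive value and has derivative at least $\|x\|^2$ along $\dot x=x(-B-\alpha I)$. Along $\dot x=-xB(t)$, we then have $\dot\Phi\ge2\alpha\Phi$ for all large $t$. A solution with $\Phi>0$ at such a time is unbounded, a contradiction. ∎

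For each fixed $\alpha\in(0,1)$, with probability $1-o(1)$ as $m\to\infty$,
$$\|C\|\le2\sqrt m,\qquad \sum_{l\in S}c_lc_l^T\succeq\frac{\alpha^3m}{32}I\quad\text{whenever }|S|\ge\alpha m.\tag{5}$$
The first bound is the usual Gaussian norm estimate. For the second, consider the slabs $\{c:|c^Tx|\le\alpha/4\}$ with $\|x\|=1$. Each has Gaussian measure less than $\alpha/4$, and the class has VC dimension $O(r)=o(m)$. By uniform convergence, each slab contains at most $\alpha m/2$ columns of $C$. The remaining columns in $S$ contribute at least $(\alpha m/2)(\alpha/4)^2$ in direction $x$.

Call a pattern $\omega$ *$(K,\beta)$-useful* for a subspace $\mathcal W\subseteq\mathbb R^m$ if some $y\in\mathcal W$ satisfies
$$\|y\|\le K,\qquad\|y\|_1\ge\beta\sqrt m,\qquad\|C\,\mathrm{diag}(\omega)y\|\le K\sqrt r.$$

**Lemma 4.** *Fix constants $K\ge1$ and $\beta\in(0,1)$. Let $m$ be large, and let $C$ satisfy (5) with $\alpha=(\beta/4K)^2$. Fix any $W$, and suppose that a random pattern is $(K,\beta)$-useful for its row space with probability at least $\beta$. Then for some $\lambda>0$,*
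$$\Pr_\omega\big[\det(\lambda I+W\mathrm{diag}(\omega)C^T)\le0\big]\ge\exp\big(-K'r(1/q+\log r)\big),$$
*where $K'$ depends only on $K$ and $\beta$.*

*Proof.* Put $\kappa=r+qr\log r$, and note that $\kappa\le r^2$.

*Step 1: set aside the heavy coordinates.* Let the columns of $R$ be an orthonormal basis of the row space of $W$, and let $R_l^T$ be the rows of $R$. With $\tau=8K^2/\beta^2$, define
$$L=\{l:\ \|R_l\|^2>\tau r/m\ \text{ or }\ \|c_l\|^2>4\tau r\}.$$
Since $\|R\|_F^2\le r$ and $\|C\|_F^2\le4rm$, we have $|L|\le2m/\tau$.

Consider $T(\omega)=\sum_{l\notin L}(\omega_l-p)c_lR_l^T$. Its summands have norm at most $2\tau r/\sqrt m$, and its variance parameter in Fact 1 is at most $4\tau qr$. So $\mathbb E\|T\|=O(\sqrt\kappa)$. By Markov's inequality, with probability at least $\beta/2$, a pattern is both useful and satisfies $\|T(\omega)\|=O(\sqrt\kappa)$.

Call an assignment of the bits in $L$ *good* if it extends to such a pattern. Good assignments have total probability at least $\beta/2$. For each one, fix such an extension $\bar\omega$ and a witness $y=W^Tz$ of its usefulness. There are finitely many assignments, so one $\lambda>0$ satisfies $\lambda\|z\|\le1$ for all of them. We now condition on a good assignment.

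*Step 2: change the probabilities of the other bits.* The coordinates in $L$ contribute at most $K\sqrt{|L|}\le\beta\sqrt m/2$ to $\|y\|_1$. Hence the set
$$S=\{l\notin L:\ |y_l|\ge\beta/(4\sqrt m)\}$$
contributes at least $\beta\sqrt m/4$. By Cauchy–Schwarz, $|S|\ge\alpha m$. So (5) gives
$$H:=\sum_{l\notin L}y_l^2c_lc_l^T\succeq\frac{\beta^2\alpha^3}{512}I.$$

Let $\gamma^0$ equal $\bar\omega$ on $L$ and $p$ elsewhere. The vector
$$d=C\,\mathrm{diag}(\gamma^0)y+\lambda z=C\,\mathrm{diag}(\bar\omega)y-T(\bar\omega)R^Ty+\lambda z$$
has norm $O(\sqrt\kappa)$. Define $\theta_l=-y_lc_l^TH^{-1}d$ for $l\notin L$, and $\theta_l=0$ for $l\in L$. Then $\gamma=\gamma^0+\theta$ satisfies
$$C\,\mathrm{diag}(\gamma)y=-\lambda z.\tag{6}$$
Moreover, $\|\theta\|^2=d^TH^{-1}d=O(\kappa)$. Using $|y_l|\le K\|R_l\|$ and $r\le qm^{1/5}$, we also get
$$|\theta_l|=O(r\sqrt{\kappa/m})=O(r^2/\sqrt m)\le q/2.$$
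Thus $\gamma_l\in[q/2,1-q/2]$ for $l\notin L$. Let $\Pr_\gamma$ be the product law with means $\gamma$.

*Step 3: average the determinant.* Let $f(\omega)=\det(\lambda I+W\mathrm{diag}(\omega)C^T)$. It has degree at most $r$. It is affine in each $\omega_l$, because that variable multiplies a matrix of rank at most one. Hence $\mathbb E_\gamma f=f(\gamma)$.

By (6), the nonzero vector $z^T$ is in the left kernel of $\lambda I+W\mathrm{diag}(\gamma)C^T$. So $\mathbb E_\gamma f=0$, and (4) gives $\Pr_\gamma[f\le0]\ge\frac14(q/18)^r$.

The likelihood ratio of $\Pr_\gamma$ with respect to the original conditional law has second moment $\prod_l(1+\theta_l^2/(pq))\le e^{O(\kappa/q)}$. By Cauchy–Schwarz,
$$\Pr[f\le0\mid\omega_L]\ge\tfrac1{16}(q/18)^{2r}e^{-O(\kappa/q)}\ge e^{-O(r(1/q+\log r))}.$$
Averaging over the good assignments proves the lemma. ∎

**Proof of Theorem 2.** Rescale $Y$ and $Z$ together so that $\|Y\|_F^2=n$. Each row $y_j$ of $Y$ then has $\|y_j\|_\infty\le\sqrt{\mu/m}$ and $\|y_j\|^2\le\mu$. Set
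$$\beta=\frac{\delta}{4\mu},\qquad K=\max\Big(2\sqrt\mu,\sqrt{2/(\delta\beta)}\Big).$$
We will apply Lemma 4 with parameters $(4K,\beta/4)$. Choose $c_0$ so small that its probability bound is at least $\epsilon=N^{-1/4}$. In addition to (5), we need three events.

*Event 1: unstable patterns appear.* Given $C$, the sets $\{\omega:\det(\lambda I+W\mathrm{diag}(\omega)C^T)\le0\}$ form a class of VC dimension $O(rm\log2r)=O(N^{0.6}\log N)$. By Fact 3, with probability $1-o(1)$, every such set of probability at least $\epsilon$ contains some $\omega_a$.

*Event 2: useful patterns are not overrepresented.* The subspaces of dimension at most $r$ have a $1/m$-net of size $e^{O(rm\log m)}$, in the operator norm of their projections. Suppose two subspaces are within $1/m$. Projecting a witness and using $\|C\|\le2\sqrt m$ shows that a pattern that is $(K,\beta)$-useful for one is $(2K,\beta/2)$-useful for the other. The same holds in passing from $(2K,\beta/2)$ to $(4K,\beta/4)$.

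Apply Hoeffding's inequality to $(2K,\beta/2)$-usefulness at each point of the net. Since $rm\log m=o(N)$, with probability $1-o(1)$ every subspace $\mathcal W$ of dimension at most $r$ satisfies
$$\frac1N\#\{a:\omega_a\text{ is }(K,\beta)\text{-useful for }\mathcal W\}\le\Pr_\omega[\omega\text{ is }(4K,\beta/4)\text{-useful for }\mathcal W]+\frac\beta2.$$

*Event 3: most rows produce little feedback.* Let $a(j)$ be the group of row $j$. We have $\mathbb E\sum_j\|C\Gamma_{a(j)}y_j\|^2\le rn$. With probability at least $1-\delta/2$, the sum is at most $2rn/\delta$. Then all but $\beta n$ rows satisfy $\|C\Gamma_{a(j)}y_j\|\le K\sqrt r$.

For large $m$, these events and (5) hold together with probability at least $1-\delta$. Consider a limit $(Z,W)$ as in Lemma 3. That lemma gives $\det(\lambda I+W\Gamma_aC^T)>0$ for all $a$ and all $\lambda>0$. By Event 1 and Lemma 4, a random pattern is $(4K,\beta/4)$-useful for the row space of $W$ with probability less than $\beta/4$. By Event 2, fewer than $\beta N$ groups have $(K,\beta)$-useful patterns.

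Discard these groups and the exceptional rows of Event 3. This removes at most $2\beta n$ rows. For a remaining row $j$, the prediction $\hat y_j$ lies in the row space of $W$, and Lemma 3 gives
$$\|C\Gamma_{a(j)}\hat y_j\|=\|C\Gamma_{a(j)}y_j\|\le K\sqrt r.$$
The pattern is not useful, so either $\|\hat y_j\|>K\ge2\|y_j\|$ or $\|\hat y_j\|_1<\beta\sqrt m$. In both cases,
$$\|\hat y_j-y_j\|^2\ge\|y_j\|^2-2\beta\sqrt\mu.$$
Summing over the remaining rows gives
$$\|ZW-Y\|_F^2\ge n-2\beta\mu n-2\beta\sqrt\mu\,n\ge(1-\delta)n.\qquad∎$$

## Appendix C: Proof of Theorem 3

### C.1 Proof overview

For parts (a)–(c), we show that the operator (1) has a positive definite quadratic form, and apply Lemma 2. For part (d), we find two patterns for which $\det(C\Gamma_aV)$ has opposite signs, and apply Lemma 3. Constants again depend only on $\delta$ and $\mu$.

**Fact 4** (Edelman, 1988; Halko et al., 2011, Section 10). Let $M_{r\times k}$ be a standard Gaussian matrix.

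1. With probability at least $1-\delta/4$, we have $\sigma_1(M)=O(\sqrt r)$, together with $\sigma_k(M)\asymp k^{-1/2}$ if $r=k$, and $\sigma_k(M)\asymp\sqrt r$ if $r\ge2k$.
2. If $r\ge k+2$, then $\mathbb E\|M^+\|_F^2=k/(r-k-1)$.
3. For fixed $S$ and $T$, with probability at least $1-e^{-t^2/2}$,
$$\|SMT\|\le\|S\|\|T\|_F+\|S\|_F\|T\|+t\|S\|\|T\|.$$

### C.2 Proof

**Choice of subspace.** In each group, choose $r-k$ orthonormal vectors orthogonal to the columns of $U_a$. Scale them by $N^{-1/2}$, stack them across the groups, and append the resulting columns to $U$. This gives an $n\times r$ matrix $\bar Z$ with orthonormal columns and $\|\bar Z_a\|^2\le\mu k/N$. Let $\mathcal Z$ be its column space.

With probability $1-o(1)$, for all $a$ and $l$,
$$\bar Z^TD_l\bar Z\succeq\tfrac14I,\qquad\|V^T(\Gamma_a-pI)V\|\le m^{-0.4},\qquad\|c_l\|\le m^{0.01},\tag{7}$$
and the $N\times m$ matrix $(\omega_{al}-p)$ has norm $O(\sqrt{N+m})$. The first two bounds follow from Fact 1, with $B,\upsilon\le\mu k/N$ and $B,\upsilon\le\mu k/m$, respectively. The others are the standard norm bounds for Gaussian vectors and for matrices with independent bounded centered entries.

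**Separating the groups.** For $\xi\in\mathcal X$,
$$\langle J_G\xi,\xi\rangle=\sum_a\mathrm{tr}(\xi_aV^T\Gamma_aG\,\xi_a^T)-\sum_l\langle P_l\xi v_l,P_l\xi g_l\rangle.\tag{8}$$
Since $\bar Z^T\xi=0$, we have $\bar Z^TD_l\xi=\sum_a(\omega_{al}-p)\bar Z_a^T\xi_a$. Hence
$$\sum_l\|P_l\xi\|_F^2\le4\sum_l\|\bar Z^TD_l\xi\|_F^2\le O(N+m)\sum_a\|\bar Z_a^T\xi_a\|_F^2=O(m^{0.11})\|\xi\|_F^2.$$
Also $\|v_l\|=O(m^{-0.495})$. So if all $\|g_l\|\le m^{0.01}$, the last sum in (8) is $O(m^{-0.375})\|\xi\|_F^2$. For such $G$, the operator $J_G$ is therefore positive stable provided that
$$x^TV^T\Gamma_aGx\ge m^{-0.1}\|x\|^2\quad\text{for all }a\text{ and }x.\tag{9}$$

**Part (a).** By (7), the matrix $G=V$ satisfies (9). Lemma 2 applies.

**Parts (b) and (c).** Take the polar decomposition $M=CV=Q\Sigma$, where $Q$ has orthonormal columns and $\Sigma$ is positive definite. Put $\sigma=\sigma_k(M)$ and
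$$\Lambda=\frac{\mathrm{tr}\,\Sigma^{-1}}{\sigma}+\frac{\log N}{\sigma^2}.$$
We work on the event of Fact 4(1). If $r\ge2k$, then $\Lambda=O(1+\log N/r)$.

If $r=k$, let $M_i$ be $M$ with $i$ columns deleted, where $2\le i\le k/2$. By interlacing,
$$\sigma_{k-2i+1}(M)^{-2}\le\sigma_{k-2i+1}(M_i)^{-2}\le\|M_i^+\|_F^2/i.$$
Fact 4(2) gives $\mathbb E\,\sigma_{k-2i+1}(M)^{-1}\le\sqrt k/(i-1)$. By monotonicity, these bounds control all but the three smallest singular values, which are controlled by Fact 4(1). Markov's inequality then gives $\mathrm{tr}\,\Sigma^{-1}=O(\sqrt k\log2k)$, outside a further event of probability $\delta/4$. So $\Lambda=O(k\log N)$.

In both cases, the assumption on $q$ yields
$$\Lambda(q+m^{-0.4})=O(\kappa_1)+o(1).$$

Now take $G=C^TQ$, so that $\|g_l\|\le\|c_l\|$. Conditionally on $M$ and the patterns, $G$ has the law of $V\Sigma+(I-VV^T)G_0$ for a standard Gaussian matrix $G_0$. Let $F_a=-V^T(I-\Gamma_a)(I-VV^T)$. Then
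$$\Sigma^{-1/2}V^T\Gamma_aG\,\Sigma^{-1/2}=pI+\Sigma^{-1/2}V^T(\Gamma_a-pI)V\Sigma^{1/2}+\Sigma^{-1/2}F_aG_0\Sigma^{-1/2}.$$
The second term has norm $O(m^{-0.4}\sqrt r)=o(1)$.

For the third term, (7) gives $\|F_a\|^2\le\|V^T(I-\Gamma_a)V\|\le q+m^{-0.4}$. Apply Fact 4(3) with $t=2\sqrt{\log N}$ and take a union bound over $a$. With probability at least $1-1/N$, every third term has norm at most
$$\sqrt{8\Lambda(q+m^{-0.4})},$$
which is at most $1/8$ when $\kappa_1$ is small and $m$ is large.

Since $p\ge1/2$, we obtain $x^TV^T\Gamma_aGx\ge\frac14x^T\Sigma x\ge\frac\sigma4\|x\|^2$. As $\sigma\gtrsim m^{-0.005}$, this proves (9). Lemma 2 applies with $A=Q$.

**Part (d).** An exact factorization has $W=AV^T$ with $A$ invertible, so
$$\det(W\Gamma_aC^T)=\det A\cdot\det(C\Gamma_aV).$$
Suppose that $\det(C\Gamma_aV)$ takes both signs as $a$ varies. Then for every $A$, some $W\Gamma_aC^T$ has a negative eigenvalue, and Lemma 3 rules out recovery. We show that both signs occur among the first $N'=\lfloor m^{0.1}\rfloor$ groups.

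Given the patterns, the $k$ rows of $(C\Gamma_1V,\dots,C\Gamma_{N'}V)$ are independent centered Gaussian vectors. Their covariance $S$ has blocks $V^T\Gamma_a\Gamma_{a'}V$. Averaging over the patterns gives
$$S_0:=\mathbb ES=(p^2\mathbf 1\mathbf 1^T+pqI)\otimes I_k\succeq pqI,\qquad
\mathbb E\|S-S_0\|_F^2\le N'^2\sum_l\|v_l\|^4\le\frac{N'^2\mu k^2}m.$$
The total variation distance between $\mathcal N(0,S)$ and $\mathcal N(0,S_0)$ is at most $\frac32\|S_0^{-1/2}SS_0^{-1/2}-I\|_F$ (Devroye et al., 2018). For $k$ independent rows, this bound is multiplied by $\sqrt k$. Since $1/q=O(k\log m)$, its expectation is
$$O\big(k^{3/2}N'/(q\sqrt m)\big)=o(1).$$
At a cost of $o(1)$ in probability, we may therefore replace the matrices $C\Gamma_aV$ by
$$M_a=pM+\sqrt{pq}\,G_a,$$
where $M,G_1,\dots,G_{N'}$ are independent standard Gaussian $k\times k$ matrices.

Condition on $M$. By Fact 4(1), we may assume that $\sigma=\sigma_k(M)=O(k^{-1/2})$. For large $\kappa_2$, this gives
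$$\sigma^2/q=O(\log N/\kappa_2)\le0.1\log m.$$
Multiply all the matrices on the right by one orthogonal matrix so that $\|Me_1\|=\sigma$. Expanding along the first column,
$$\det M_a=\langle\nu_a,\ pMe_1+\sqrt{pq}\,G_ae_1\rangle.$$
The cofactor vector $\nu_a$ is almost surely nonzero and is independent of $G_ae_1$. So each sign has probability at least
$$\Pr\big[\mathcal N(0,1)>\sqrt{0.1\log m}\,\big]=m^{-0.05-o(1)}.$$
Given $M$, the $N'$ determinants are independent. Both signs therefore occur with probability $1-o(1)$. ∎
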